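# Worst-Case Gardner Volumes for the Perceptron Model and Consequences for Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample selection aims to replace a large pool of data by a small subset that is almost as informative. For the perceptron with Gaussian inputs, Cui, Saglietti and Zdeborová found that small subsets come very close to the Gardner volume of the whole pool. We study how far this extends to arbitrary pools when the selector may see the labels. Consider any log-concave prior in dimension $N$ and any $\alpha N$ labeled samples whose version space has positive measure. We prove that for $2\le n\le\alpha$, some $nN$ of the samples have a Gardner volume within a factor $C\sqrt{\ln\alpha/\ln n}$ of that of the pool, where $C$ is an absolute constant. As $N\to\infty$, this order is attained by the Gaussian pool with its coordinate along the teacher replaced by a sign. If then $n\to\infty$ and $\ln\alpha/\ln n$ tends to an integer or to infinity, the worst-case factor is $(1+o(1))\sqrt{\ln\alpha/\ln n}$. For other values of the ratio we determine the leading constant to within 10%. An exchange algorithm with access to exact posterior probabilities achieves the upper bound.

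**Keywords:** Sample selection, Perceptron model, Gardner volume, Log-concave measures, Helly-type theorems

## I. Introduction

A labeled sample teaches a classifier by excluding the weight vectors that would label it wrongly. The weights that survive a training set form its version space, and their prior mass, normalized per dimension, is the Gardner volume. Many samples in a large pool exclude little that the others have not already excluded. Pool-based active learning and data pruning both rely on this redundancy, and neither can reach a volume smaller than that of the best subset of the allowed size.

Cui, Saglietti and Zdeborová [1] computed this best volume by the replica method, for a pool of $\alpha N$ Gaussian inputs in dimension $N$ and a budget of $nN$ samples. Their curves saturate quickly at the volume of the whole pool. Their experiments further indicate that a budget $n$ of order $\ln\alpha$ comes close to that volume, even when labels are unknown before they are queried. The pools that motivate the question, such as libraries of molecules or collections of texts, are far from Gaussian. It is therefore natural to ask how much of this saturation holds for every pool.

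We answer this question for selectors that may see the labels. For every pool, every log-concave prior and every budget $n\ge2$, the best subset misses the volume of the pool by a factor of order at most $\sqrt{\ln\alpha/\ln n}$. The bound does not depend on the dimension. It is attained by a pool that differs from the Gaussian one in a single coordinate, the one along the teacher. At large budgets the two bounds have the same leading constant whenever $\ln\alpha/\ln n$ is an integer or is large. For example, the budget that guarantees twice the volume of the pool is $n=\alpha^{1/4+o(1)}$. The worst-case saving in samples is thus polynomial, whereas the saving reported for Gaussian data is exponential. All our results are proved without the replica method.

Section II states the problem and reviews earlier work. Section III introduces the quantity that measures the information lost by a subset. Section IV gives the upper and lower bounds, and Section V gives the algorithm. Complete proofs are in the appendices.

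## II. Statement of the problem and earlier work

The pool $\mathcal S=\{1,\dots,P\}$ indexes nonzero inputs $F^\mu\in\mathbb R^N$ with labels $y^\mu=\pm1$. Sample $\mu$ confines the weights to the half-space
$$K_\mu=\{x\in\mathbb R^N:\ y^\mu F^\mu\cdot x\ge0\}.$$
Our upper bounds hold for arbitrary closed half-spaces, so thresholds are allowed. The prior $P_X$ is any probability measure on $\mathbb R^N$ with a log-concave density. Examples are Gaussians with any mean and invertible covariance, Laplace priors, and uniform measures on convex bodies. For $S\subseteq\mathcal S$ we set
$$V(S)=P_X\Big(\bigcap_{\mu\in S}K_\mu\Big),\qquad v(S)=V(S)^{1/N},$$
and call $v(S)$ the Gardner volume of $S$.

We assume throughout that $V(\mathcal S)>0$. This holds when $y^\mu=\operatorname{sign}(F^\mu\cdot x^0)$ for a teacher $x^0$ that lies in the interior of the support of the prior and is orthogonal to no input. Nothing else is assumed about the inputs. For a budget of $k$ samples we write $\alpha=P/N$ and $n=k/N$, and define
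$$v_{\min}(n)=\min_{|S|=k}v(S).$$

Selection with $P$ and $k$ proportional to $N$ has mostly been studied for Gaussian inputs. This line of work starts with query by committee [2] and includes the large deviation analysis [1], theories of data pruning [3, 4], and recent studies of iterated and online selection [5, 6]. For arbitrary pools, Dasgupta [7] compared greedy querying with the best querying strategy. We compare the best subset with the pool itself.

The closest results are the quantitative Helly theorems. Bárány, Katchalski and Pach [8] showed that, for Lebesgue measure and $n=2$, the ratio $v_{\min}(n)/v(\mathcal S)$ is bounded by a function of $N$. Naszódi [9] obtained $O(N^2)$. Brazitikos [10] obtained $O(N^{3/2})$, improved this to $O(N)$ for a larger constant $n$, and asked how the ratio depends on the number of selected sets. The optimal order $\sqrt N$ was reached recently by Friedland [11], through a functional Helly theorem, and in [12]. These bounds allow pools of unlimited size, and they diverge in the thermodynamic limit.

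For symmetric strips and Lebesgue measure, a bound $O(\sqrt{\ln\alpha})$ follows by combining the Dvoretzky–Rogers lemma with the volume estimates of Carl–Pajor and Gluskin [13, 14]. Both ingredients are recalled in [10, Remark 6.2]. To our knowledge, the joint dependence on $\alpha$ and $n$ and its leading constant were not known, even for Lebesgue measure.

## III. The volume gap as a measure of lost information

Let $\pi_S$ be the posterior given $S$, that is, the prior conditioned on $\bigcap_{\mu\in S}K_\mu$. It is again log-concave. Since $\pi_{\mathcal S}$ is obtained by conditioning $\pi_S$ further, their relative entropy is
$$D(\pi_{\mathcal S}\,\|\,\pi_S)=N\ln\frac{v(S)}{v(\mathcal S)}.\tag{1}$$
We call $v(S)/v(\mathcal S)$ the *gap* of $S$. By (1), its logarithm is the information per weight that is lost by discarding the rest of the pool.

Our object of study is the worst-case gap of the best subset,
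$$R(n,\alpha)=\limsup_{N\to\infty}\ \sup\ \frac{v_{\min}(n)}{v(\mathcal S)}.\tag{2}$$
Here $P=\lfloor\alpha N\rfloor$ and $k=\lfloor nN\rfloor$, and the supremum runs over the priors and labeled pools of Section II.

We will control the gap through the posterior probability of mislabeling a single sample,
$$p_\mu(S)=1-\pi_S(K_\mu)=1-\frac{V(S\cup\{\mu\})}{V(S)}.\tag{3}$$

## IV. Worst-case behaviour of the Gardner volume

For $2\le n\le\alpha$ and $r\ge1$, put
$$\rho=\frac{\ln\alpha}{\ln n},\qquad \delta_n=\frac{\ln(2+\ln n)}{\ln n},\qquad \kappa(r)=\frac{r}{\sqrt{\lfloor r\rfloor+(r-\lfloor r\rfloor)^2}}.$$
The error term $\delta_n$ is less than 2 and decreases to zero. The function $\kappa$ is continuous and strictly increasing, and it is close to the square root (Appendix A):
$$\sqrt r\le\kappa(r)\le1.1\sqrt r,\qquad \kappa(r)=\sqrt r\ \text{ for integer } r,\qquad \lim_{r\to\infty}\frac{\kappa(r)}{\sqrt r}=1.\tag{4}$$
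The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### A. A bound for every pool

**Theorem 1.** *For every dimension $N$, every log-concave prior, every labeled pool with $V(\mathcal S)>0$, and every budget $2N\le k\le P$,*
$$v_{\min}(n)\le e^{C\delta_n}\,\kappa(\rho)\,v(\mathcal S).\tag{5}$$

Taking the prior uniform on a ball whose radius tends to infinity gives the same inequality for the Lebesgue volume of a polytope with $P$ facets. This improves on the order $\sqrt N$ for all pools of subexponential size.

The proof has two steps. An exchange argument, described in Section V, finds a subset whose posterior mislabels each sample of the pool with probability $O(1/n)$. We must then bound from below the probability that this posterior labels all the samples correctly at once. A union bound is of no use, because the expected number of errors can be of order $N\alpha/n$. The following inequality provides the bound and is the main step.

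**Theorem 2.** *Let $\pi$ be a probability measure on $\mathbb R^N$ with a log-concave density, and let $L\ge4$ and $r\ge1$. Let $K_1,\dots,K_P$ be closed half-spaces with $\pi(K_\mu)\ge1-e^{-L}$ for all $\mu$, where $P\le Ne^{rL}$. Then*
$$\pi\Big(\bigcap_{\mu=1}^PK_\mu\Big)^{1/N}\ge\frac{e^{-6/L}}{A_L\,\kappa(r)},\qquad A_L=\frac{L+2\ln L}{(L-1-\ln L)(1-1/L)}=1+O\Big(\frac{\ln L}{L}\Big).$$

We outline the argument for integer $r$ and give the details in Appendix B. Draw $r$ independent students from $\pi$ and average their weights. The average violates each constraint with probability about $e^{-rL}$ at most, so after a slight contraction towards the mean it violates only a small multiple of $N$ constraints. By the entropy power inequality, averaging costs at most $\frac N2\ln r$ in relative entropy. This is the origin of the square root.

To remove the remaining violations, we record them in an integer vector of small entropy. The logarithm of the measure of a polyhedron is concave in the positions of its facets, so this random vector can be replaced by its mean. The mean is small in every coordinate and is absorbed by the contraction.

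### B. A pool that attains the bound

The *sign pool* has inputs $F^\mu=(y^\mu,G^\mu)$, where the $y^\mu$ are uniform signs and the $G^\mu$ are standard Gaussian vectors in $\mathbb R^{N-1}$, all independent. The labels $y^\mu$ are those of the teacher $x^0=(1,0,\dots,0)$, and the prior is standard Gaussian. As in [1], the inputs have independent entries with mean zero and variance one. The only change is that all samples now have the same margin.

**Theorem 3.** *Fix $2\le n\le\alpha$. For the sign pool with $P=\lfloor\alpha N\rfloor$ and $k=\lfloor nN\rfloor$, with probability tending to one as $N\to\infty$,*
$$v_{\min}(n)\ge e^{-C\delta_n}\sqrt\rho\ v(\mathcal S).$$

The proof, in Appendix D, shows that the whole pool has volume at most about $(2\ln\alpha)^{-1/2}$, while every subset within the budget has volume at least about $(2\ln n)^{-1/2}$. The first estimate also applies to a random subset, with $n$ in place of $\alpha$. On this pool and at large budgets, no selection rule improves on random sampling by more than a factor $1+o(1)$.

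The condition $n\ge2$ in Theorem 1 cannot be weakened. This follows from a conical version of the classical example of the cube [8, 9].

**Proposition 4.** *If $0<n<2$ and $\alpha>n$, then $R(n,\alpha)=\infty$, already for the standard Gaussian prior.*

### C. The budget needed for saturation

For $\lambda>1$, let $n_\lambda(\alpha)$ be the infimum of the budgets $n\in[2,\alpha]$ with $R(n,\alpha)\le\lambda$.

**Corollary 5.** *For all $2\le n\le\alpha$,*
$$e^{-C\delta_n}\sqrt\rho\ \le\ R(n,\alpha)\ \le\ e^{C\delta_n}\kappa(\rho).\tag{6}$$
*In particular:*

1. *$R(n,\alpha)$ lies between two absolute constant multiples of $\sqrt{\ln\alpha/\ln n}$.*
2. *If $n\to\infty$ and $\rho$ tends to an integer or to infinity, then $R(n,\alpha)=(1+o(1))\sqrt{\ln\alpha/\ln n}$.*
3. *For fixed $\lambda>1$ and $\alpha\to\infty$,*
$$\alpha^{1/\lambda^2-o(1)}\le n_\lambda(\alpha)\le\alpha^{1/\kappa^{-1}(\lambda)+o(1)}.$$
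*The two exponents agree when $\lambda^2$ is an integer.*

*Proof.* Theorems 1 and 3 give (6), and items 1 and 2 then follow from (4). For item 3, take $n=\alpha^{1/r}$ with $r\ge1$ fixed. If $\kappa(r)<\lambda$, then $R(n,\alpha)\le\lambda$ for large $\alpha$. If $r>\lambda^2$, then $R(n,\alpha)>\lambda$ for large $\alpha$. The same holds for all smaller budgets, because $R$ is nonincreasing in $n$. ∎

## V. Algorithmic consequences

### A. General remarks

The label-informed strategy of [1] repeatedly adds the sample that maximizes $|y^\mu-m^\mu_{\rm out}|$, where $m^\mu_{\rm out}$ is a message-passing estimate of the posterior mean of the label. With the exact posterior, this score equals $2p_\mu(S)$. We keep this rule and pair it with a rule for discarding samples, in the manner of cutting-plane methods that drop unimportant constraints [17]. The next lemma, proved in Appendix C, shows that a large subset always contains a sample that is cheap to discard.

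**Lemma 6.** *For every log-concave prior and every $S$ with $V(S)>0$,*
$$\sum_{\mu\in S}p_\mu(S\setminus\{\mu\})\le2N.$$

The left side is the total leave-one-out error of a student drawn from the posterior. A bound of the same form, averaged over a teacher drawn from the prior, is due to Haussler, Kearns and Schapire [18]. We need it for each individual labeling.

### B. Informed selection with exchanges

**Algorithm 1.** The input is a labeled pool and a budget $2N\le k\le P$.

1. Set $k_0=\min\{P,\max\{k,220N\}\}$ and choose any $S\subseteq\mathcal S$ of size $k_0$.
2. While $\max_{\mu\in\mathcal S}p_\mu(S)>4N/k_0$, perform an exchange:
   - add to $S$ a sample $\mu$ that maximizes $p_\mu(S)$;
   - remove from the enlarged $S$ a sample $\nu$ that minimizes $p_\nu(S\setminus\{\nu\})$.
3. While $|S|>k$, remove a sample $\nu$ that minimizes $p_\nu(S\setminus\{\nu\})$.
4. Return $S$.

### C. Guarantees

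**Theorem 7.** *Under the assumptions of Theorem 1, Algorithm 1 performs at most $\frac{k_0}{2}\ln\frac1{v(\mathcal S)}$ exchanges. It returns a set $S$ of size $k$ with*
$$v(S)\le e^{C\delta_n}\kappa(\rho)\,v(\mathcal S).$$
*If $n\ge220$, then also $p_\mu(S)\le4/n$ for every sample $\mu$ of the pool.*

Theorem 7 implies Theorem 1 and is proved in Appendix C. It counts exchanges and assumes that the probabilities (3) are known exactly. We do not analyze the cost of estimating them.

Lemma 6 also gives a distribution-free form of the link between small volume and high accuracy observed in [1]. Let $S$ minimize the volume among subsets of size $k\ge2N$, and let $\mu\notin S$. Adding $\mu$ and then removing the cheapest sample multiplies $V$ by at most
$$\frac{1-p_\mu(S)}{1-2N/(k+1)}.$$
Minimality therefore forces $p_\mu(S)\le2N/(k+1)<2/n$. For $n\ge4$, the posterior majority vote of any volume-minimizing subset labels the entire pool correctly.

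## VI. Conclusions

For arbitrary pools and log-concave priors, the best subset with budget $n\ge2$ loses at most $\frac12\ln(\ln\alpha/\ln n)+O(1)$ nats per weight. The sign pool shows that this loss does occur. The guarantee deteriorates extremely slowly with the size of the pool, yet reaching a fixed multiple of the volume of the pool can require a budget polynomial in $\alpha$.

Two questions remain open. The first is whether $\kappa(\rho)$ can be replaced by $\sqrt\rho$ between the integers. The difference, at most 10%, arises because our proof averages a whole number of students. The second concerns the teacher. Theorem 1 covers in particular a teacher drawn from the prior independently of the pool, as in [1], but the pool in Theorem 3 is aligned with its teacher. We do not know the worst-case gap for an independent Gaussian teacher. We have also made no attempt to optimize the absolute constants, which are large at small budgets.

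## Appendix A: Notation and standard tools

We write $h$ for differential entropy, $\mathcal H$ for Shannon entropy, and $H(t)$ for the probability that a standard Gaussian variable exceeds $t$.

A log-concave density is bounded and has finite mean and entropy. It is positive and continuous in the interior of its support, and this interior contains the mean. We also use the following results.

- **Prékopa's theorem** [19]. Integrating a log-concave function over some of its variables gives a log-concave function. Hence surjective affine images of log-concave random vectors are log-concave. In one dimension, the distribution function and the survival function are log-concave as well.
- **Entropy power inequality** [20]. For independent random vectors $X_j\in\mathbb R^N$ with log-concave densities, $e^{2h(\sum_jX_j)/N}\ge\sum_je^{2h(X_j)/N}$.
- **Data processing** [20]. Applying the same map to two laws does not increase their relative entropy. In particular, if $Y\in B$ almost surely, then $\pi(B)\ge e^{-D(Y\|\pi)}$.
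- **Maximum entropy** [20]. The geometric law maximizes the entropy on $\{0,1,2,\dots\}$ at fixed mean. So if $T$ takes values in this set and $\mathbb ET\le u\le1$, then
$$\mathcal H(T)\le(1+u)\ln(1+u)-u\ln u\le u\big(2+\ln(1/u)\big).\tag{A1}$$
- **Šidák's inequality** [21]. For a centered Gaussian vector $(\xi_j)$, $\Pr(|\xi_j|\le b_j\text{ for all }j)\ge\prod_j\Pr(|\xi_j|\le b_j)$.
- **Lower tail of $\chi^2$** [22]. For $s>0$, $\Pr(\chi^2_d\le d-2\sqrt{ds})\le e^{-s}$.

To check (4), write $r=j+u$ with $j=\lfloor r\rfloor$. Then $\kappa(r)^2/r=(j+u)/(j+u^2)$. This ratio is at least 1 and at most $1+1/(4j)$. It is also at most $(1+u)/(1+u^2)\le(1+\sqrt2)/2<1.21$. Finally, the derivative of $\kappa^2$ with respect to $u$ has the sign of $j(1-u)$, so $\kappa$ is strictly increasing.

The next lemma bounds the cost of averaging students.

**Lemma 8.** *Let $\pi$ have a log-concave density on $\mathbb R^N$ with mean $z$, and let $X_1,\dots,X_m$ be independent with law $\pi$. Let $w_j\ge0$ satisfy $0<\sum_jw_j\le1$, and put $Y=z+\sum_jw_j(X_j-z)$. Then*
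$$D(Y\|\pi)\le-\frac N2\ln\sum_jw_j^2.$$

*Proof.* Write the density as $e^{-U}$ with $U$ convex. Jensen's inequality gives $U(z)\le\mathbb EU(X_1)=h(X_1)$. Since $Y$ is a convex combination of $z$ and the $X_j$, it follows that $\mathbb EU(Y)\le h(X_1)$. The entropy power inequality gives $h(Y)\ge h(X_1)+\frac N2\ln\sum_jw_j^2$. The claim follows from $D(Y\|\pi)=\mathbb EU(Y)-h(Y)$. ∎

## Appendix B: Proof of Theorem 2

Put $L'=L-1-\ln L$, which exceeds 1 for $L\ge4$.

### 1. From one quantile to an exponential moment

Chernoff bounds are known to be nearly tight for log-concave variables [16]. We need the following form of this fact.

**Lemma 9.** *Let $Z$ be a centered real random variable with a log-concave density. Suppose that $\Pr(Z>b)\le e^{-L}$ with $L\ge4$. Then there is $\tau>0$ such that*
$$\ln\mathbb Ee^{\tau Z}\le\tau b-L'.$$
*Moreover $\tau b\ge L'$, and in particular $b>0$.*

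*Proof.* Let $G(t)=\Pr(Z>t)$ and choose $b'\le b$ with $G(b')=e^{-L}$. The point $b'$ is interior to the support, so $\theta=-(\ln G)'(b')$ exists and is positive. Concavity of $\ln G$ gives
$$G(t)\le\min\{1,e^{-L-\theta(t-b')}\}\quad\text{for all }t.$$
Thus $Z$ is stochastically dominated by $b'+(E-L)/\theta$, where $E$ is exponential with mean one. With $\tau=(1-1/L)\theta$ we obtain
$$\mathbb Ee^{\tau Z}\le e^{\tau b'}e^{-(L-1)}L\le e^{\tau b-L'}.$$
Jensen's inequality gives $\mathbb Ee^{\tau Z}\ge1$, so $\tau b\ge L'$. ∎

### 2. The averaged student

Let $z$ be the mean of $\pi$, and write $K_\mu=\{x:a_\mu\cdot(x-z)\le b_\mu\}$. By Lemma 9, $b_\mu>0$. After rescaling we may therefore assume that
$$K_\mu=\{x:Z_\mu(x)\le1\},\qquad Z_\mu(x)=a_\mu\cdot(x-z).$$
Take $\lfloor r\rfloor$ weights $w_j$ equal to $1/r$, and one more equal to $(r-\lfloor r\rfloor)/r$. Then
$$\sum_jw_j=1,\qquad 0\le rw_j\le1,\qquad \sum_jw_j^2=\kappa(r)^{-2}.$$
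With the $X_j$ independent of law $\pi$, define
$$\bar X=\sum_jw_jX_j,\qquad Y=z+\frac{\bar X-z}{A_L}.$$
Since $A_L\ge1$, Lemma 8 applies with the weights $w_j/A_L$ and gives
$$D(Y\|\pi)\le N\ln\big(A_L\kappa(r)\big).\tag{B1}$$

Fix $\mu$ and let $\Lambda(s)=\ln\mathbb Ee^{sZ_\mu(X_1)}$. By Lemma 9 there is $\tau\ge L'$ with $\Lambda(\tau)\le\tau-L'$. Since $\Lambda$ is convex and $\Lambda(0)=0$,
$$\ln\mathbb Ee^{r\tau Z_\mu(\bar X)}=\sum_j\Lambda(rw_j\tau)\le\sum_jrw_j\Lambda(\tau)\le r(\tau-L').$$
Markov's inequality now gives, for every $s\ge1$,
$$\Pr\big(Z_\mu(\bar X)>s\big)\le e^{-rL'-r\tau(s-1)}\le e^{-rL's}.\tag{B2}$$

### 3. The entropy of the violations

We round the violations and bound their entropy one constraint at a time, as in the entropy method of discrepancy theory [15]. Put $\eta=1/L$. Let $t_\mu(x)$ be the smallest integer $t\ge0$ such that $Z_\mu(x)\le1-\eta+t$. Write $t(x)=(t_\mu(x))_{\mu\le P}$ and $T=t(Y)$.

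By the definition of $A_L$, we have $L'A_L(1-\eta)=L+2\ln L$, and in particular $A_L(1-\eta)\ge1$. Since $Z_\mu(Y)=Z_\mu(\bar X)/A_L$, inequality (B2) yields
$$\mathbb ET_\mu=\sum_{t\ge0}\Pr\big(Z_\mu(Y)>1-\eta+t\big)\le\frac{e^{-r(L+2\ln L)}}{1-e^{-rL'A_L}}\le u,\qquad u:=2e^{-rL}L^{-2r}.\tag{B3}$$
Note that $u\le\eta$. Subadditivity of entropy, (A1) and $P\le Ne^{rL}$ give
$$\mathcal H(T)\le Pu\Big(2+\ln\frac1u\Big)\le2NL^{-2r}\,r\,(2+L+2\ln L)\le6NrL^{1-2r}\le\frac{6N}{L}.\tag{B4}$$
The last two steps use $1+\ln L\le L$ and $r\le L^{2(r-1)}$.

### 4. Removing the violations

For $t\in[0,\infty)^P$, define
$$\Psi(t)=\ln\pi\big(\{x:Z_\mu(x)\le1-\eta+t_\mu\text{ for all }\mu\}\big).$$
This function is nondecreasing in each coordinate. It is concave by Prékopa's theorem, because the inequalities define a convex set in the pair $(x,t)$. It is bounded, because the set corresponding to $t=0$ contains a neighborhood of $z$.

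For each integer vector $t$ we have $\pi(\{x:t(x)=t\})\le e^{\Psi(t)}$. Data processing with the map $x\mapsto t(x)$ therefore gives
$$D(Y\|\pi)\ge\sum_t\Pr(T=t)\ln\frac{\Pr(T=t)}{\pi(\{x:t(x)=t\})}\ge-\mathcal H(T)-\mathbb E\Psi(T).$$
By (B3), $\mathbb ET_\mu\le\eta$ for every $\mu$. Monotonicity and Jensen's inequality then give
$$\ln\pi\Big(\bigcap_\mu K_\mu\Big)=\Psi(\eta,\dots,\eta)\ge\Psi(\mathbb ET)\ge\mathbb E\Psi(T)\ge-D(Y\|\pi)-\mathcal H(T).$$
Inserting (B1) and (B4) proves Theorem 2. ∎

## Appendix C: Analysis of the exchange algorithm

### 1. Proof of Lemma 6

If two indices of $S$ define the same half-space, both of their terms vanish, and deleting one of them does not decrease the sum. We may therefore assume that the half-spaces are distinct.

Let $X$ have law $\pi_S$ and mean $z$. Write $K_\mu=\{s_\mu\ge0\}$ with $s_\mu$ affine. Since $s_\mu(z)=\mathbb Es_\mu(X)>0$, we may normalize so that $s_\mu(z)=1$ for all $\mu\in S$.

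We first bound the total mass near the facets. For a uniform measure, this is the familiar decomposition of a polytope into cones over its facets. For $0<\eta<1$, the vector $Y=z+(1-\eta)(X-z)$ satisfies $s_\mu(Y)\ge\eta$ for all $\mu\in S$. Lemma 8 and data processing give
$$\pi_S(s_\mu\ge\eta\text{ for all }\mu\in S)\ge(1-\eta)^N\ge1-N\eta.$$

For $\mu\ne\nu$, the event that both $s_\mu(X)<\eta$ and $s_\nu(X)<\eta$ has probability $O(\eta^2)$. Indeed, if the linear parts of $s_\mu$ and $s_\nu$ are linearly independent, then $(s_\mu(X),s_\nu(X))$ has a bounded density on the positive quadrant. Otherwise the two boundary hyperplanes are parallel. They are distinct, because the half-spaces are distinct and $V(S)>0$, so the event has probability zero for small $\eta$. Bonferroni's inequality now gives
$$\sum_{\mu\in S}\pi_S(s_\mu<\eta)\le N\eta+O(\eta^2)\qquad(\eta\to0).\tag{C1}$$

Next fix $\mu\in S$ with $p=p_\mu(S\setminus\{\mu\})>0$. We have $p<1$ because $V(S)>0$. Let $W$ be the distribution function of $s_\mu$ under $\pi_{S\setminus\{\mu\}}$. Then $W(0)=p$, so $0$ is interior to the support and $\theta=W'(0)/p$ is positive. Log-concavity gives $W(s)\le pe^{\theta s}$ for all $s$. Hence
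$$1=\mathbb Es_\mu(X)=\frac{1}{1-p}\int_0^\infty(1-W(s))\,ds\ge\frac1{1-p}\int_0^{\ln(1/p)/\theta}(1-pe^{\theta s})\,ds=\frac{\ln(1/p)-(1-p)}{\theta(1-p)}.$$
Since $\ln(1/p)\ge(1-p)+(1-p)^2/2$, we get $\theta\ge(1-p)/2$. Therefore
$$\lim_{\eta\to0}\frac{\pi_S(s_\mu<\eta)}{\eta}=\frac{W'(0)}{1-p}=\frac{\theta p}{1-p}\ge\frac p2.$$
Dividing (C1) by $\eta$ and letting $\eta\to0$ proves the lemma. ∎

### 2. Proof of Theorems 7 and 1

*Number of exchanges.* If $k_0=P$, then $S=\mathcal S$ and no exchange takes place. Otherwise $k_0\ge220N$, and we put $a=2N/k_0$. By (3), adding $\mu$ multiplies $V$ by less than $1-2a$. By Lemma 6, removing $\nu$ multiplies it by at most $(1-a)^{-1}$. Each exchange thus multiplies $V$ by at most
$$\frac{1-2a}{1-a}\le1-a\le e^{-a}.$$
Since $V(\mathcal S)\le V(S)\le1$ throughout, the number of exchanges is at most
$$\frac1a\ln\frac1{V(\mathcal S)}=\frac{k_0}2\ln\frac1{v(\mathcal S)}.$$

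*Budgets $n\ge220$.* Here $k_0=k$, and the output satisfies $p_\mu(S)\le4/n$ for all $\mu\in\mathcal S$. Apply Theorem 2 to $\pi_S$ and all the half-spaces of the pool, with
$$L=\ln(n/4)\ge4,\qquad r=\frac{\ln\alpha}{L}\ge\rho\ge1.$$
The intersection of these half-spaces has $\pi_S$-measure $V(\mathcal S)/V(S)$. The denominator in the definition of $\kappa$ is nondecreasing, so $\kappa(r)\le(r/\rho)\kappa(\rho)$. It follows that
$$\frac{v(S)}{v(\mathcal S)}\le e^{6/L}A_L\,\frac{\ln n}{L}\,\kappa(\rho)\le e^{C\delta_n}\kappa(\rho).$$

*Budgets $2\le n<220$.* At the end of step 2 the gap is at most $C\kappa(\rho)$. This is clear if $k_0=P$. If $k_0=220N$, it follows from the previous case, because $\ln\alpha/\ln220\le\rho$ and $\kappa$ is increasing.

By Lemma 6, a removal from a set of size $j>2N$ multiplies $V$ by at most $j/(j-2N)$. Step 3 therefore multiplies $V$ by at most
$$\prod_{j=2N+1}^{k_0}\frac{j}{j-2N}=\binom{k_0}{2N}\le(110e)^{2N},$$
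and so multiplies $v$ by at most $(110e)^2$. Since $\delta_n\ge\delta_{220}$ in this range, the stated bound holds after enlarging $C$. This proves Theorem 7, and with it Theorem 1. ∎

## Appendix D: Lower bounds

For the sign pool, put $d=N-1$, $x=(x_1,x')$ and $g^\mu=y^\mu G^\mu$. The $g^\mu$ are independent standard Gaussian vectors in $\mathbb R^d$, and
$$K_\mu=\{x:x_1+g^\mu\cdot x'\ge0\}.$$
Below, $n_1$ is a sufficiently large absolute constant, and $o(1)$ refers to $N\to\infty$ at fixed $n$ and $\alpha$.

### 1. The volume of the whole pool

Let $\alpha\ge n_1$ and define $t>0$ by $t^2=2\ln\alpha-4\ln\ln\alpha$. Then $1\le t\le\alpha$. The bound $H(t)\ge e^{-t^2/2}/(6t)$, valid for $t\ge1$, gives $\alpha H(t)\ge\ln\alpha$.

A fixed $x$ with $x'\ne0$ lies in $K_\mu$ with probability $1-H(x_1/|x'|)$. Consequently
$$\mathbb EV(\mathcal S)\le P_X(x_1>t|x'|)+(1-H(t))^P.$$
The first term is the normalized area of a spherical cap of angular radius $\varphi<\pi/2$, where $\sin\varphi=(1+t^2)^{-1/2}$. It is at most $(\sin\varphi)^d\le t^{-d}$. The second term is at most $e^{-(\alpha N-1)H(t)}\le e\,\alpha^{-N}\le e\,t^{-d}$.

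By Markov's inequality, $V(\mathcal S)\le4Nt^{-d}$ with probability at least $1-1/N$. With probability tending to one, therefore,
$$v(\mathcal S)\le\frac{1+o(1)}{t}\le\frac{e^{C\delta_\alpha}}{\sqrt{2\ln\alpha}}.\tag{D1}$$

### 2. The volume of every subset

Let $n\ge n_1$. Now define $t>0$ by $t^2=2\ln n+4\ln\ln n$, and put $\eta=3/(\ln n)^2$. By Gaussian concentration and a union bound, with probability tending to one,
$$\max_{\mu\le P}|g^\mu|\le(1+N^{-1/4})\sqrt N.$$
We work on this event. The estimates that follow are then deterministic and uniform in the subset.

For $|S|\le nN$, let
$$B_S=\{x'\in\mathbb R^d:|g^\mu\cdot x'|\le\sqrt N\text{ for all }\mu\in S\}.$$
The version space of $S$ contains $[\sqrt N,\infty)\times B_S$. Hence
$$V(S)\ge H(\sqrt N)\,\gamma(B_S)=e^{-N/2-o(N)}\gamma(B_S),\tag{D2}$$
where $\gamma$ is the standard Gaussian measure on $\mathbb R^d$.

Let $\gamma_t$ be the centered Gaussian measure with covariance $t^{-2}I_d$. We have $2H(t)\le e^{-t^2/2}=1/(n\ln^2n)$. For large $N$, Šidák's inequality gives
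$$\gamma_t(B_S)\ge\big(1-2H(t)-o(1)\big)^{nN}\ge e^{-\eta N}.$$
By the $\chi^2$ bound, the set where $t^2|x'|^2\le(1-2\sqrt{2\eta})\,d$ has $\gamma_t$-measure at most $e^{-2\eta d}$. Outside this set,
$$\frac{d\gamma}{d\gamma_t}(x')=t^{-d}e^{(t^2-1)|x'|^2/2}\ge t^{-d}\exp\Big[\frac d2(1-t^{-2})\big(1-2\sqrt{2\eta}\big)\Big].$$
Thus $\gamma(B_S)$ is at least $e^{-\eta N}-e^{-2\eta d}$ times the right-hand side. Substituting into (D2) gives
$$\ln v(S)\ge-\ln t-\eta-\frac1{2t^2}-\sqrt{2\eta}-o(1).$$
With probability tending to one, therefore,
$$v_{\min}(n)\ge\frac{e^{-C\delta_n}}{\sqrt{2\ln n}}.\tag{D3}$$

### 3. Proof of Theorem 3

If $n\ge n_1$, divide (D3) by (D1) and use $\delta_\alpha\le\delta_n$.

If $n<n_1$, then $\delta_n\ge\delta_{n_1}$, so it suffices to show that the gap is at least $c\sqrt\rho$. When $\alpha\ge n_1$, this follows from (D1) and $v_{\min}(n)\ge v_{\min}(n_1)\ge c$. When $\alpha<n_1$, the ratio $\rho$ is bounded and the gap is at least one. ∎

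### 4. Proof of Proposition 4

Let $m=\min\{\lfloor P/2\rfloor,N-1\}$. Since $n<\min\{2,\alpha\}$, we have $k<2m$ for all large $N$. Fix such an $N$ and let $0<\varepsilon\le1$. Take the $2m$ constraints
$$\varepsilon x_1+x_{j+1}\ge0,\qquad\varepsilon x_1-x_{j+1}\ge0\qquad(j=1,\dots,m),$$
and repeat some of them to reach $P$ samples. The teacher $(1,0,\dots,0)$ satisfies all of them strictly.

Under the standard Gaussian prior and given $x_1$, the $m$ pairs hold independently, each with probability at most $\varepsilon|x_1|$. Hence $V(\mathcal S)\le\varepsilon^m\,\mathbb E|x_1|^m$.

A subset $S$ of size $k<2m$ omits a constraint from at least one pair. Given $x_1\ge1$, what remains of that pair holds with probability at least $1/2$, and each other pair holds with probability at least $c\varepsilon$. Hence $V(S)\ge\frac12H(1)(c\varepsilon)^{m-1}$. The ratio $v_{\min}(n)/v(\mathcal S)$ therefore tends to infinity as $\varepsilon\to0$, and the supremum in (2) is infinite for all large $N$. ∎
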